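\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Routing with Congestion Diversity Can Have\\ Zero Throughput at Every Load\\ in Multi-Destination FIFO Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multi-hop networks with lossy links and many destinations, in which each node keeps one FIFO queue and packets follow a distance vector whose costs grow with the backlog. Distributed opportunistic routing with congestion diversity (\mbox{D-ORCD}) is such a policy, and it is throughput optimal when there is a single destination. We ask whether some backlog-dependent cost retains any part of this guarantee when there are many.

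This paper shows that no nonconstant, nondecreasing, doubling cost does. This covers bounded, logarithmic and polynomial costs. For each of them we construct one finite directed network and a set of flows with the following property. At every positive common arrival rate, there is a finite initial backlog from which, with probability arbitrarily close to one, no packet is ever delivered. Fixed routes carry the same flows at every rate below capacity. Under \mbox{D-ORCD} with Bernoulli arrivals, deliveries also stop forever with positive probability when the network starts empty. We assume converged routing tables based on a bounded window of past backlogs, retransmission from the head of the queue, and no packet dropping. The networks constructed are very large.
\end{abstract}

\section{Introduction}

In opportunistic routing, the relay of a packet is chosen after the transmission, among the nodes that received it \cite{Morris05,Lott06}. Ranking the receivers by a fixed distance to the destination gives short routes but ignores congestion. Ranking them by differential backlog is throughput optimal \cite{TassEph92,Neely09}, but it needs a queue for each destination and may send packets on long walks.

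Routing with congestion diversity \cite{parul07} ranks the receivers by a distance in which each node costs the time needed to drain its queue. In \cite{Naghshvar09}, this rule is proved throughput optimal for a single destination. In \cite{DORCD}, Bhorkar, Naghshvar and Javidi develop it into a distance-vector protocol, \mbox{D-ORCD}, for any number of destinations and with one FIFO queue per node. A non-opportunistic version, CDP, is implemented in \cite{CDP}. The appeal of these protocols is that only the routing metric changes, while the queues and the MAC layer are left alone. However, the throughput guarantee of \cite{DORCD} is proved only for one destination. The multi-destination policies of \cite{Naghshvar09} do not fill this gap, since they schedule among per-destination queues.

One would expect either that the guarantee extends, or that a better cost function recovers it, or at least that light traffic is safe. This paper shows that all three fail, for FIFO queues with head-of-line retransmission and converged tables. For every nonconstant, nondecreasing, doubling cost, there is one finite network in which a finite burst can stop all deliveries forever, however small the common arrival rate (Theorem~\ref{thm:main}). The routing tables are free of loops in every slot, and no packet is dropped. Saturating the cost does not help, and neither does averaging the backlog over a fixed window. For \mbox{D-ORCD}, the collapse is also reachable from the empty network (Theorem~\ref{thm:empty}). With fixed routes, in contrast, every network is stable at sufficiently light load.

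Several earlier results are related to ours. Oscillation of adaptive shortest-path routing is analyzed in \cite{Bertsekas82}, and saturation and damping of the metric are the usual remedies \cite{Khanna89,Jonglez14}. In \cite{Feige99}, the stability of an adaptive protocol is shown not to be monotone in the load. FIFO networks with fixed routes can be unstable below capacity \cite{Bramson94a,Seidman94}, even at arbitrarily small nominal load \cite{Bramson94b,BGL05}. In those examples the network must change as the load decreases, whereas ours is fixed. We borrow from \cite{Bramson94a,Seidman94} the use of a slowly served class to gather a quickly served one into a batch. Instability at every positive rate is known in the different setting of backoff protocols \cite{Goldberg26}.

The closest work is \cite{GHS20}, where Graf, Harks and Sering show that a finite amount of deterministic fluid, routed on currently shortest paths to more than one sink, can cycle forever; see also \cite{Ismaili17}. We take from \cite{GHS20} the idea that traffic circulating for one destination can make the exits of another look expensive. That construction needs far fewer destinations than ours, but it concerns one linear delay function and one prescribed inflow. Here the cycle has to survive random links and arrivals, absorb an unbounded number of new packets, and work for a cost that is specified only up to a constant factor. For this purpose we combine groups without short relations \cite{Margulis82} with max-plus synchronization \cite{BCOQ92}.

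Section~\ref{sec:model} defines the model and the policies. Section~\ref{sec:network} constructs the network, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:conclusion} discusses their limits. The theorems are proved in the appendix.

\section{Routing with Congestion Diversity}
\label{sec:model}

\subsection{Network Model}

Time is slotted, and the network is a finite directed graph. A transmission by node $v$ is received by its out-neighbor $w\in\mathcal N(v)$ with probability $p_{vw}>0$, independently over links and slots. A link is \emph{reliable} if $p_{vw}=1$ and \emph{lossy} otherwise. As in the analysis of \cite{DORCD}, acknowledgments are perfect and there is no interference.

Each node has one unbounded FIFO queue, of length $Q_v(t)$ at the start of slot $t$. In every slot, each nonempty node transmits the packet at the head of its queue. The packet either joins the queue of one receiver or stays at the head. Simultaneous entries to a queue are ordered by any fixed rule. A packet leaves the network only when it reaches its destination. A \emph{flow} $c$ is a source--destination pair. Its arrivals are independent of the links, and have \emph{rate} $\lambda_c$ if their number in $t$ slots, divided by $t$, tends to $\lambda_c$ almost surely.

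\subsection{Congestion Measures}

Let $\phi:[0,\infty)\to(0,\infty)$ be nondecreasing. We call $\phi$ \emph{doubling} if $\phi(2Q)\le C\phi(Q)$ for some $C$ and all $Q\ge1$. Given a window length $W$, let $Q_v^-$ and $Q_v^+$ be the least and the greatest of $Q_v(t-W),\ldots,Q_v(t)$. Before the first slot, the backlog is taken to equal its initial value.

\begin{definition}
\label{def:policy}
Let $\Lambda:(0,1]\to[1,\infty)$. A \emph{$(\phi,\Lambda)$-policy} has a finite window $W$. In each slot and for each destination $d$, it assigns a \emph{congestion measure} $V_v$ to every node. Here $V_d=0$, and $V_v=\infty$ exactly when $v$ has no path to $d$. At every $v\ne d$ of finite measure, the following hold.
\begin{itemize}
\item[(A1)] $V_v\ge\phi(Q_v^-)+\min_{w\in\mathcal N(v)}V_w$.
\item[(A2)] Let $w\in\mathcal N(v)$. If all links leaving $v$ have success probability at least $\pi$, then $V_v\le V_w+\Lambda(\pi)\phi(Q_v^+)$. If $Q_v^+=0$, then $V_v\le V_w+\phi(0)/p_{vw}$.
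\item[(A3)] Before transmitting a packet for $d$, node $v$ selects a nonempty set of \emph{forwarders} among its neighbors of measure less than $V_v$. The packet goes to a forwarder of least measure among those that receive it, and stays if none does. If the links to all neighbors of least measure are reliable, one of these neighbors is a forwarder.
\end{itemize}
\end{definition}

Thus the table is a converged distance vector in which a node costs $\phi$ of its backlog, up to a constant factor. Conventional shortest-path routing with link cost $\phi(\bar Q_v)$ or $\phi(\bar Q_v)/p_{vw}$ is an example, where $\bar Q_v$ is any average over the window. CDP with converged tables and transmission times $1/p_{vw}$ is another.

\subsection{D-ORCD}

In \mbox{D-ORCD}, every neighbor of smaller measure is a forwarder. Let $P^{(v,d)}$ be the probability that some forwarder receives the packet, and let $P^{(v,d)}_w$ be the conditional probability that $w$ is then chosen. The measures solve
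\begin{equation}
\label{eq:dorcd}
V_v=\frac1{P^{(v,d)}}+\omega_v+\sum_wP^{(v,d)}_wV_w,\quad
\omega_v=\sum_{d'}\frac{\bar Q_v^{d'}}{P^{(v,d')}},
\end{equation}
where $\bar Q_v^{d'}$ is the backlog for destination $d'$ averaged over a computation cycle of length $T_c$. As in the throughput theorem of \cite{DORCD}, the table installed at the end of a cycle is assumed to have converged. Any fixed rule may break ties and choose among solutions. The probabilities in $\omega_v$ may also be carried over from the preceding cycle.

\begin{remark}
\label{rem:dorcd}
\mbox{D-ORCD} is a $(\phi,\Lambda)$-policy with $\phi(Q)=1+Q$, $\Lambda(\pi)=\pi^{-2}$ and $W=3T_c$. Indeed, (A3) is immediate, and $Q_v^-\le\omega_v\le Q_v^+/\pi$ gives (A1). If $S$ is the random set of receivers, (\ref{eq:dorcd}) can be written as
\[
\mathbb E\Big[V_v-\min_{w\in S\cup\{v\}}V_w\Big]=1+P^{(v,d)}\omega_v .
\]
The left side is at least $p_{vw}(V_v-V_w)$, which gives (A2).
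\end{remark}

\section{Construction Details: Network Components}
\label{sec:network}

Each flow is given a ring with exits at two places. Its packets travel around the ring as one convoy, always heading for an exit that is currently uncongested. Just before that exit they are held behind the slowly served packets of another flow. By the time they are released, this exit is congested and the other is free. On its way round, the convoy in turn holds up other flows and congests their exits.

\subsection{Choice of Parameters}

Fix a nonconstant doubling $\phi$ and a function $\Lambda$. Choose $Q_0\ge1$ and $p\in(\frac12,1)$ such that
\[
\theta:=1-\frac{\phi(0)}{p\,\phi(Q_0)}>0 .
\]
Let $\Lambda_0=\Lambda(1/64)$. Fix an integer $K>8\Lambda_0C^{16}/\theta$, put $\ell=14(K+1)$, and fix a prime $n>\max\{4K,40\}$.

We also use a finite group $\Gamma$ with elements $g_A,g_B,g_Y,g_Z$ and $h_1,\ldots,h_{4K}$ that satisfy no short relation (Appendix~\ref{app:group}). Two small constants $\epsilon$ and $\lambda_0$ are fixed last. None of these parameters depends on the window $W$ or on the arrival rates.

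\subsection{Flows and Rings}

The flows are the triples $c=(j,x,z)\in\mathbb Z_{40}\times\Gamma\times\mathbb Z_n$, and $j$ is the \emph{phase} of $c$. The $n$ flows with the same $(j,x)$ share a destination, which is a node without outgoing links.

Flow $c$ \emph{owns} three nodes $X_c,Y_c,Z_c$ and a switch $F_c$. It is a \emph{guest} at four nodes owned by other flows:
\begin{align*}
A_c&=X_{(j-9,\;xg_A,\;z)},& B_c&=X_{(j+10,\;xg_B,\;z)},\\
Y'_c&=Y_{(j-31,\;xg_Y,\;z)},& Z'_c&=Z_{(j-32,\;xg_Z,\;z+1)}.
\end{align*}
These eight nodes form the \emph{ring} of $c$. Its links, with their success probabilities, are
\[
A_c\xrightarrow{p}B_c\xrightarrow{p}Y'_c\xrightarrow{p}Z'_c\xrightarrow{p}X_c
\xrightarrow{p/27}Y_c\xrightarrow{p/31}Z_c\xrightarrow{p/32}F_c,
\]
together with reliable links from $F_c$ to $A_c$ and to $B_c$. So a node serves its owner slowly and its guests quickly.

\subsection{Exit Lines}

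Destination $(j,x)$ is reached through four \emph{lines}. For $m=1,\ldots,4$, line $m$ visits the $K$ nodes
\[
X_{(j+10m-4,\;xh_i,\;i)},\qquad (m-1)K<i\le mK,
\]
in order of $i$, and then the destination. Its links are called \emph{line links}. For each flow $c$ with this destination, \emph{exit links} lead from $A_c$ to the first nodes of lines 1 and 2, and from $B_c$ to the first nodes of lines 3 and 4. All these links have success probability $p$.

The ring of $c$, its exit links and its four lines form the \emph{territory} of $c$. Comparing phases and last coordinates shows that the nodes listed for a territory are distinct and that there are no parallel links. Every node lies on at most one line. Each of the maps $c\mapsto A_c,B_c,Y'_c,Z'_c$ is a bijection onto the nodes of the corresponding type.

\subsection{Sources}

The source of $c$ is a node $I_c$. Its only link has success probability $\lambda_0$ and leads to a second switch $J_c$, which has reliable links to $A_c$ and $B_c$.

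Finally, for each $v\in\{Y'_c,Z'_c,X_c,Y_c,Z_c\}$ we add a new node, called a \emph{store}, with a link from $J_c$ and a link to $v$. Both have success probability $p$. The stores are needed only to reach the collapse from the empty state.

\subsection{The Timetable}

Suppose that each flow has about $M$ packets in its ring, and call $M/p$ slots a \emph{tick}. The intended motion has a period of 40 ticks. When the clock reads $u$, the \emph{age} of a flow of phase $j$, and of the nodes that it owns, is $u-j$ modulo 40. Table~\ref{tab:time} shows the motion of one flow.

\begin{table}[t]
\centering
\caption{Timetable of flow $c$ in terms of its age $a$}
\label{tab:time}
\begin{tabular}{|c|c|c|c|}
\hline
Node & Age of node & Packets of $c$ enter & Packets of $c$ leave\\
\hline
$Y'_c$ & $a+31$ & $[-3,-1]$ & $[0,1]$\\
$Z'_c$ & $a+32$ & $[0,1]$ & $[0,1]$\\
$X_c$ & $a$ & $[0,1]$ & $[0,27]$\\
$Y_c$ & $a$ & $[0,27]$ & $[0,31]$\\
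$Z_c$ & $a$ & $[0,31]$ & $[0,32]$\\
$A_c$ & $a+9$ & $(-7.25,16.25)$ & $[18,20]$\\
$B_c$ & $a-10$ & $(12.75,36.25)$ & $[37,39]$\\
\hline
\end{tabular}
\end{table}

A convoy reaches $X_c$ only after the owners of both $Y'_c$ and $Z'_c$ have been served. Waiting for the later of these two events is what keeps all flows in step.

\section{Theoretical Results}
\label{sec:results}

Let $Q_{tot}(t)$ denote the total backlog.

\begin{definition}
A policy \emph{stabilizes} the network if $\sup_t\mathbb E[Q_{tot}(t)]<\infty$ from every finite initial state.
\end{definition}

\begin{theorem}
\label{thm:main}
Let $\phi$ be nondecreasing, nonconstant and doubling, and let $\Lambda$ be given. There are $\epsilon,\lambda_0\in(0,1)$ for which the network of Section~\ref{sec:network} has the following properties.
\begin{enumerate}
\item A fixed route for each flow stabilizes the network under all bounded i.i.d.\ arrivals with rates $\lambda_c<\lambda_0$.
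\item Take any $(\phi,\Lambda)$-policy, any $\lambda>0$, and any arrivals whose rates satisfy $|\lambda_c-\lambda|\le\epsilon\lambda$ for all $c$. For every $\eta>0$ there is a finite initial state from which, with probability at least $1-\eta$, no packet is ever delivered.
\end{enumerate}
\end{theorem}

No policy can carry a rate above $\lambda_0$, because of the link leaving $I_c$. Hence fixed routes attain the capacity of these flows, while a $(\phi,\Lambda)$-policy stabilizes them at no positive common rate. For \mbox{D-ORCD}, the initial state need not be assumed.

\begin{theorem}
\label{thm:empty}
Take the network of Theorem~\ref{thm:main} for the $\phi$ and $\Lambda$ of Remark~\ref{rem:dorcd}, and run \mbox{D-ORCD} with converged tables and any $T_c$. Let the arrivals be independent Bernoulli processes with rates $\lambda_c<1$, where $|\lambda_c-\lambda|\le\epsilon\lambda$ for some $\lambda>0$. If the network starts empty, then with positive probability only finitely many packets are ever delivered. In particular,
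\[
\liminf_{t\to\infty}\mathbb E[Q_{tot}(t)]/t>0 .
\]
\end{theorem}

\begin{remark}
The cost cannot be allowed to be constant. Shortest-path routing with constant costs uses fixed routes. By the proof of the first part of Theorem~\ref{thm:main}, it stabilizes every network at sufficiently small rates. On the other hand, the theorem applies to a cost that equals $1$ up to some backlog and $1.01$ above it.
\end{remark}

\section{Conclusions and Discussions}
\label{sec:conclusion}

The single-destination hypothesis in the throughput theorem of \cite{DORCD} cannot be removed. With many destinations, \mbox{D-ORCD} guarantees no positive fraction of capacity, and no other nonconstant doubling cost repairs this within Definition~\ref{def:policy}. A general guarantee therefore needs a further ingredient, such as scheduling by destination or a limit on how often a packet may be rerouted.

These are worst-case statements. The network is directed and has very many nodes and destinations. Our lower bound on the probability in Theorem~\ref{thm:empty} is extremely small, so there is no conflict with the measurements in \cite{DORCD,CDP}. The proof does not cover exponential costs, unconverged tables, retry or hop limits, or nodes that move a failed packet to the tail of the queue. We also do not know whether the same collapse can occur with two destinations or with symmetric links.

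\appendix

\subsection{Reduction to a Guided Run}
\label{app:reduction}

We show that backlogs which follow the timetable keep every packet on its ring, and that packets kept on their rings follow the timetable.

\begin{definition}
Given $M$, call a node \emph{heavy} if $Q_v^-\ge M/10^4$. The backlogs are \emph{in pattern} at clock $u$ and scale $M$ if the following hold.
\begin{itemize}
\item[(P1)] A node of type $X$, $Y$ or $Z$ is heavy if its age lies in $[\frac14,r-\frac14]$, where $r=27,31,32$ respectively.
\item[(P2)] If the age of $c$ is within $\frac14$ of $0$, then one of $Y'_c,Z'_c,X_c$ is heavy.
\item[(P3)] A node of type $X$ with age in $[29.25,39.75]$ has $Q_v^+=0$.
\item[(P4)] Every ring node has $Q_v^+\le4M$.
\end{itemize}
\end{definition}

Define two ranges of ages modulo 40,
\[
\mathcal T_B=[16.25,\,32.75],\qquad \mathcal T_A=[-3.75,\,12.75].
\]
The \emph{switching rule} for $c$ requires $F_c$ and $J_c$ to pass each packet, in one slot, to $A_c$ or $B_c$. They must choose $B_c$ when the age of $c$ is in $\mathcal T_B$, and $A_c$ when it is in $\mathcal T_A$.

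\begin{lemma}
\label{lem:tables}
Suppose that the backlogs are in pattern at a scale $M\ge10^4Q_0$. Under a $(\phi,\Lambda)$-policy, the switches of $c$ obey the switching rule. Moreover, the next node of the ring is the only forwarder for packets of $c$ at $Y'_c,Z'_c,X_c,Y_c,Z_c$. The same holds at $A_c$ if the age of $c$ is in $\mathcal T_B$, and at $B_c$ if it is in $\mathcal T_A$.
\end{lemma}

We next specify the initial state. We will have $\lambda_0\le\epsilon$. Put $\mu=\min\{\lambda,\lambda_0\}$, number the slots from a large $t_0$, and set
\[
b_0=\lceil\mu t_0\rceil,\qquad u(t)=\frac12+\frac p\mu\ln\frac t{t_0}.
\]
One unit of $u$ lasts about $\mu t/p$ slots, which is one tick at scale $\mu t$.

At time $t_0$, flow $c$ has an age $a\in\{0.5,1.5,\ldots,39.5\}$. We give it $b_0$ packets, placed along $Y'_c,Z'_c,X_c,Y_c,Z_c$ so that
\[
\lfloor b_0\min\{1,a/r\}\rfloor,\qquad r=1,\,1,\,27,\,31,\,32,
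\]
of them have already left these five nodes respectively. Those that have left $Z_c$ are placed in $A_c$ if $a<18$, in $B_c$ if $18<a<37$, and in $Y'_c$ if $a>37$. In each queue the packets of the owner come first. There are no other packets.

For each lossy link of the ring of $c$, generate its outcomes from an i.i.d.\ sequence of which one term is read whenever the tail of the link transmits a packet of $c$. The gaps $\xi_1,\xi_2,\ldots$ between successes are the \emph{service times}. They are i.i.d.\ with mean $r/p$, where $r\in\{1,27,31,32\}$. Let $\nu_c(t)$ be $b_0$ plus the number of packets that have left $I_c$ before slot $t$. Let $\mathcal E$ be the event that, for all flows, all these links, all $t\ge t_0$ and all $m$,
\begin{align}
|\nu_c(t)-\mu t|&\le2\epsilon\mu t,\label{eq:mass}\\
|\xi_1+\cdots+\xi_m-mr/p|&\le\epsilon\mu\max\{m,t_0\}.\label{eq:lln}
\end{align}
The single-server queue $I_c$ has output rate $\min\{\lambda_c,\lambda_0\}$, which is within $\epsilon\mu$ of $\mu$. So by the strong law of large numbers, $\mathbb P(\mathcal E)\to1$ as $t_0\to\infty$.

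A \emph{guided run} is a FIFO evolution from the above state in which the switches pass each packet to $A_c$ or $B_c$ in one slot, and at every other ring node the next node of the packet's ring is its only forwarder. A \emph{preference sequence} names one of $A_c,B_c$ for each switch and slot.

\begin{lemma}
\label{lem:time}
There is an $\epsilon>0$, depending only on $\Gamma$, its chosen elements and $n$, such that the following holds on $\mathcal E$ when $\lambda_0\le\epsilon$ and $t_0$ is large. For every preference sequence there are a guided run and numbers $a_c(t)$ such that:
\begin{enumerate}
\item the switches of $c$ obey the switching rule for the age $a_c(t)$, and follow the preferences when the rule leaves a choice;
\item for each $c=(j,x,z)$ and $t\ge t_0$, the backlogs are in pattern at clock $j+a_c(t)$ and scale $\mu t$;
\item a packet of $c$ is at the head of $A_c$ only when $a_c(t)\in\mathcal T_B$, and at the head of $B_c$ only when $a_c(t)\in\mathcal T_A$;
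\item the state at the start of slot $t$ and the numbers $a_c(t)$ do not depend on the preferences for slots $t,t+1,\ldots$
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\epsilon$ from Lemma~\ref{lem:time}, let $N$ be the number of flows, and set
\[
\lambda_0=\min\Big\{\epsilon,\ \frac1{2N(2K+3)}\Big\}.
\]

For the first part, route $c$ through $J_c$, $A_c$ and line~1. A packet that has left $I_c$ needs at most $2K+3$ further transmissions in expectation. Consider the sum of these expected remaining numbers over all such packets. It has bounded increments, and its drift is at most $-1+N\lambda_0(2K+3)\le-\frac12$ whenever it is positive. A nonnegative process with these two properties has bounded expectation \cite{Hajek82}. The same argument applies to each queue $I_c$, since $\lambda_c<\lambda_0$.

For the second part, take $t_0$ so large that Lemma~\ref{lem:time} applies, $\mu t_0\ge10^4Q_0$ and $\mathbb P(\mathcal E)\ge1-\eta$. On $\mathcal E$, suppose that the actual run agrees with a run of Lemma~\ref{lem:time} up to the start of slot $t$. Apply Lemma~\ref{lem:tables} to each flow $c$, with the clock $j+a_c(t)$. By items 2 and 3, all forwarder sets used in slot $t$ are those of a guided run, and the switching rule is obeyed. Set the preferences for slot $t$ equal to the actual decisions. By item 4, the two runs now agree for one more slot. By induction the actual run is guided, and so no packet is delivered.
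\end{proof}

\subsection{Review of Group Facts and Two Consequences}
\label{app:group}

\begin{fact}
\label{fact:group}
The integer matrices
$U=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and
$L=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$
freely generate a free group (Sanov's theorem; see \cite{Margulis82}). For a prime $q\ge5$, the group $SL_2(\mathbb F_q)$ is generated by its upper and lower unitriangular matrices, and equals its commutator subgroup \cite{Lang02}.
\end{fact}

The conjugates $L^iUL^{-i}$, $0\le i\le4K+3$, also satisfy no nontrivial relation. Name them $g_Y,g_Z,g_A,g_B,h_1,\ldots,h_{4K}$, in this order. Choose a prime $q>n$ so large that none of the finitely many nonempty reduced words of length at most $4\ell$ in these elements is the identity modulo $q$. Let $\Gamma=SL_2(\mathbb F_q)$.

Write $c_Y$ and $c_Z$ for the owners of $Y'_c$ and $Z'_c$. A \emph{round} is a pair $(c,k)$, where the integer $k$ is congruent to the phase of $c$ modulo 40. Its \emph{predecessors} are $(c_Y,k-31)$ and $(c_Z,k-32)$.

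\begin{claim}
\label{cl:mix}
There is an $R\ge1$ such that, whenever $k-k'\ge R$, a chain of predecessors leads from any round $(c,k)$ to any round $(c',k')$.
\end{claim}

\begin{proof}
The elements $g_Y$ and $g_Z$ are unipotent of order $q$ and fix different lines of $\mathbb F_q^2$. In a basis along these lines, their powers are the upper and the lower unitriangular matrices, so they generate $\Gamma$. Hence the subgroup of $\Gamma\times\mathbb Z_q^2$ generated by $(g_Y,1,0)$ and $(g_Z,0,1)$ has commutator subgroup $\Gamma\times\{0\}$, and is the whole group. Since this group is finite, every element is a product of the two generators without inverses. After padding with $g_Y^q$ and $g_Z^q$, we find that for all large $\alpha$ and $\beta$, every element of $\Gamma$ is a product of exactly $\alpha$ factors $g_Y$ and $\beta$ factors $g_Z$.

Let $c=(j,x,z)$ and $c'=(j',x',z')$. Since $31$ and $32n$ are coprime, every large $k-k'$ equals $31\alpha+32\beta$ with $\alpha,\beta$ large and $\beta\equiv z'-z\pmod n$. A product equal to $x^{-1}x'$ gives the chain.
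\end{proof}

A \emph{detour} for $c$ is a simple path from a node of its territory to its destination that uses a link outside that territory.

\begin{claim}
\label{cl:detour}
Every detour has at least $\ell$ links that are not line links.
\end{claim}

\begin{proof}
Give the territory of a flow $(j,x,z)$ the label $x$. Give its nodes the weights $g_A,g_B,g_Y,g_Z,h_i$ that appear in their definitions, and give weight $1$ to the nodes that the flow owns. Then the $\Gamma$-coordinate of a node is the label times the weight.

Sources, stores and the switches $J_c$ cannot be reached from a territory. So a detour splits into successive maximal pieces $P_0,\ldots,P_m$, each inside one territory, with $m\ge1$. Here $P_0$ lies in the territory of $c$, and it is the only piece that may have no link. Let the node shared by $P_{i-1}$ and $P_i$ have weights $f_i$ and $f'_i$ in the two territories. These weights differ. Otherwise both pieces would be on the same ring or the same line at that node, contrary to maximality. At this node the label is multiplied by $f_i{f'_i}^{-1}$. The first and last pieces have the same label, so
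\[
f_1{f'_1}^{-1}f_2{f'_2}^{-1}\cdots f_m{f'_m}^{-1}=1 .
\]

Delete the factors of weight $1$. At least one factor remains for each $i$. Two adjacent factors can cancel in only two ways. If $f'_i=f_{i+1}\ne1$, then $P_i$ starts and ends at the same node. If $f'_i=f_{i+1}=1$ and $f_i=f'_{i+1}$, then the two ends of $P_i$ have the same owner and the same type, so again they coincide. Both cases contradict simplicity. The word is therefore nonempty and reduced, and $2m>4\ell$.

A piece that starts with a line link stays on that line. The next piece then starts with a link of another kind, because a node lies on at most one line. Hence at least $\lfloor m/2\rfloor\ge\ell$ links are not line links.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tables}}

We first show that long paths cannot avoid congestion.

\begin{claim}
\label{cl:barrier}
If the backlogs are in pattern, a path that starts at a ring node and contains no heavy node has at most 12 links that are not line links.
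\end{claim}

\begin{proof}
By (P1), the ages of the $X$, $Y$ and $Z$ nodes on the path have representatives below $40.25$ and above $26.75$, $30.75$ and $31.75$ respectively. In particular, they all lie in an interval of length $13.5$.

A link $A_c\to B_c$ changes the age by $-19$, and the exit links change it by $-15$, $-25$, $-16$ and $-26$. Each of these numbers is at distance at least 14 from $0$ modulo 40, so these links do not occur. The step $Z_c\to F_c\to A_c$ leads to an age in $(0.75,9.25)$, so it does not occur either.

Line links preserve the age and the type $X$. Apart from them, the path runs through the types $X,Y,Z$ cyclically. A link from type $X$ to $Y$, or from $Y$ to $Z$, adds $0$ to the age if it belongs to the owner and $1$ if it belongs to a guest. A \emph{return} to type $X$ is either a link $Z'_c\to X_c$, which adds $8$, or a step $Z_c\to F_c\to B_c$, which subtracts $10$.

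Two successive returns of the first kind would add at least 16, which is impossible. After a return of the second kind, the age is below $30.25$. To reach type $Z$ again, the path must add $1$ twice. It then uses a link $Y'_c\to Z'_c$, where $Z'_c$ has age in $(31.75,32.25)$, and so $c$ has age within $\frac14$ of $0$. A further return of the first kind would visit $X_c$, contrary to (P2). One of the second kind would reach an age in $(21.75,22.25)$, contrary to (P1).

Hence there are at most two returns. The path thus consists of at most three passes through the types, each with at most four links that are not line links.
\end{proof}

Let $\psi=\phi(M/10^4)$. Then $\phi(4M)\le C^{16}\psi$ and $\phi(0)/p\le(1-\theta)\psi$. Let $a$ be the age of $c$, and let $V$ be the table for its destination.

The four lines of $c$ have ages $a-6$, $a-16$, $a-26$ and $a-36$. One of these lies in $[29.25,39.75]$, so that line is empty by (P3). From any node $v$ of the ring, this line is reached through at most eight ring nodes. By (A2) and (P4),
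\begin{equation}
\label{eq:upper}
V_v\le8\Lambda_0C^{16}\psi+K(1-\theta)\psi<K\psi .
\end{equation}

From a node $w$ of finite measure, move repeatedly to a neighbor of least measure. By (A1), this \emph{descending path} is simple and ends at the destination, and $V_w$ is at least $\psi$ times the number of heavy nodes on it.

Now let $w$ be a neighbor of the ring node $v$ with $V_w<V_v$. Then $v$ followed by a descending path from $w$ is a simple path. By (\ref{eq:upper}), it has fewer than $K$ heavy nodes after $v$. By Claim~\ref{cl:detour}, a detour contains $K+1$ node-disjoint subpaths, each with 13 links that are not line links. By Claim~\ref{cl:barrier}, it therefore contains $K+1$ heavy nodes. So our path is not a detour: \emph{it stays in the territory of $c$, and leaves through a line whose nodes are not all heavy.}

Together with (A3), this proves the assertion about $Y'_c,Z'_c,X_c,Y_c,Z_c$. It also shows that the descending paths from these five nodes visit $A_c$ or $B_c$. Hence the stores of $c$ have measure greater than $\min\{V_{A_c},V_{B_c}\}$. By (A3), both switches pass their packet at once to one of $A_c,B_c$ with least measure.

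If $a\in\mathcal T_B$, all nodes of lines 1 and 2 are heavy by (P1). Then $B_c$ is the only forwarder at $A_c$, and $V_{B_c}<V_{A_c}$. If $a\in\mathcal T_A$, all nodes of lines 3 and 4 are heavy. Then $Y'_c$ is the only forwarder at $B_c$, and the descending path from $B_c$ visits $A_c$, so $V_{A_c}<V_{B_c}$. This gives the switching rule. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:time}}

We write down a schedule, show that its rounds stay synchronized, and then check that it is a FIFO evolution. Constants in $O(\cdot)$ are absolute. We take $t_0$ so large that $\epsilon\mu t_0\ge W+1$, and we recall that $\mu\le\epsilon$.

\subsubsection{The schedule}
We define the rounds $(c,k)$ with $k>-40$ in order of $k$. Each has a start time $s(c,k)$ and a convoy. From $s(c,k)$ until the next start of $c$, put
\[
a_c(t)=u(t)-u(s(c,k)).
\]
The switches act according to this age and the preferences. Each switch has one incoming link, so no queue forms there.

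For $k\le0$, define $s(c,k)$ by $u(s(c,k))=k$, and let the convoy be the $b_0$ initial packets. For $k\ge1$, the convoy consists of the initial packets and all others that have entered the ring by age $36.25$ of round $(c,k-40)$, except those that $J_c$ sent to $A_c$ after age $32.75$ of that round.

The convoy passes through $Y'_c,Z'_c,X_c,Y_c,Z_c$, which we number $i=1,\ldots,5$. The time at which its $m$th packet leaves node $i$ is
\begin{equation}
\label{eq:tandem}
D(m,i)=\max\{D(m-1,i),D(m,i-1)\}+\xi(m,i),
\end{equation}
where $\xi(m,i)$ is the next unused service time of $c$ at that node. For $k\ge1$, $D(0,1)$ is the time at which round $(c_Y,k-31)$ finishes at $Y'_c$, and $D(0,2)$ is the time at which round $(c_Z,k-32)$ finishes at $Z'_c$. The other boundary values are $-\infty$, and we set
\[
s(c,k)=\max\{D(0,1),D(0,2)\}.
\]
For $k\le0$, the recursion starts at time $t_0$ from the initial state. Finally, when the owner of an $X$ node finishes a round there, the guests that entered during that round are served in order of entry, without a pause.

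\subsubsection{Synchronization}
Let $e(c,k)=u(s(c,k))-k$. We prove by induction on the larger index that
\begin{equation}
\label{eq:sync}
|e(c,k)-e(c',k')|=O(R\epsilon)\quad\text{if }|k-k'|\le80 .
\end{equation}
We choose $\epsilon$ so small that this bound, and each error of order $R\epsilon$ below, is less than $10^{-6}$. For $k\le0$ we have $e=0$.

Suppose that (\ref{eq:sync}) holds up to index $k$. Write $s=s(c,k)$ and $M=\mu s$. Successive starts of $c$ so far are between 39 and 41 ticks apart. By (\ref{eq:mass}), the convoy has $M(1+O(\epsilon))$ packets. Summing a geometric series shows that only the first $O(s)$ terms of each service sequence of $c$ are used up to this round. By (\ref{eq:lln}), any $m$ consecutive services of the round at one node therefore take $mr/p+O(\epsilon M)$ slots.

Unrolling (\ref{eq:tandem}) expresses $D(m,i)$ as a maximum over monotone lattice paths, each made of at most five runs of consecutive services. The values $r_i=1,1,27,31,32$ do not decrease with $i$. Hence
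\begin{equation}
\label{eq:depart}
D(m,i)=s+mr_i/p+O(\epsilon M),\qquad i\ge2 .
\end{equation}
For $i=1$ and $k\ge1$, the same holds with $D(0,1)$ in place of $s$.

For $k\le0$, let $m_i$ packets have left node $i$ initially. Since $m_i$ does not increase with $i$, the same argument gives $D(m,i)=t_0+(m-m_i)r_i/p+O(\epsilon M)$ for $m>m_i$. By the choice of $m_i$, this is again the formula in (\ref{eq:depart}), for all $i$.

So the round finishes at $Y_c$ and $Z_c$ at ages $31+O(\epsilon)$ and $32+O(\epsilon)$. Consequently, for all indices from $1$ to $k+1$,
\begin{equation}
\label{eq:maxplus}
e(c,k')=\max\{e(c_Y,k'-31),\,e(c_Z,k'-32)\}+O(\epsilon).
\end{equation}
The constant here does not depend on the constant in (\ref{eq:sync}).

Take two rounds with indices at most $k+1$ and at most 80 apart. If the smaller index is at most $R$, iterating (\ref{eq:maxplus}) shows that both values of $e$ are $O(R\epsilon)$. Otherwise write the smaller index as $k_0+R$ with $k_0\ge1$. Let $e^*$ be the largest value of $e$ over all rounds with index in $(k_0-32,k_0]$. Iterating (\ref{eq:maxplus}) bounds both values above by $e^*+O(R\epsilon)$. By Claim~\ref{cl:mix}, each of the two rounds has a chain of $O(R)$ predecessors leading to a round that attains $e^*$. So both values are also at least $e^*-O(R\epsilon)$. This proves (\ref{eq:sync}).

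\subsubsection{The schedule is FIFO}
By (\ref{eq:sync}), the age of any flow of phase $j'$ differs from $j+a_c(t)-j'$ by $O(R\epsilon)$ modulo 40. Up to errors of that order, (\ref{eq:depart}) and the switching rule give the following, in terms of the age of the node.
\begin{itemize}
\item At an $X$ node, the owner enters during $[0,1]$ and finishes at age 27. Guests enter from the switches during $[1.75,26.25]$. Guests that move from $A_c$ to $B_c$ enter during $[8,10]$. The guests belong to two flows, so by (\ref{eq:mass}) and (\ref{eq:lln}) they are served during $[27,29]$. The node is then empty until age 40.
\item At a $Y$ node, the owner enters during $[0,27]$ and finishes at age 31. The guest enters during $[28,30]$ and is served during $[31,32]$.
\item At a $Z$ node, the owner enters during $[0,31]$ and finishes at age 32. The guest enters and is served during $[32,33]$.
\end{itemize}
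The initial state is consistent with this order of service.

A convoy has passed $F_c$ by age 32. Packets that enter $A_c$ by age $16.25$ reach $B_c$ by age 20, while those that enter $A_c$ after age $32.75$ stay there until age 18 of the next round. Hence the packets that $B_c$ releases during ages $[37,39]$ are exactly the next convoy. They are all in $Y'_c$ before its owner finishes, as (\ref{eq:tandem}) assumes.

Thus every node serves its packets in order of entry, never serves a packet before it enters, and never idles while nonempty. The schedule is therefore a guided run, and item 1 holds. Packets of $c$ are at the head of $A_c$ only at ages $[18,20]$, and at the head of $B_c$ only at ages $[37,39]$, up to the same error. This gives item 3. A preference affects only where the packet in question goes and the convoys of rounds that start later. This gives item 4.

\subsubsection{The pattern}
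Let $M=\mu t$. Up to $O(R\epsilon M)$, the numbers of owner packets in the nodes $X,Y,Z$ of age $a$ are $M$ times
\begin{gather*}
\min\{a,1\}-\tfrac a{27},\qquad \min\{\tfrac a{27},1\}-\tfrac a{31},\\
\min\{\tfrac a{31},1\}-\tfrac a{32},
\end{gather*}
as long as these expressions are positive. On the ranges in (P1), each of them exceeds $1/4000$. When the age of $c$ is within $\frac14$ of $0$, the nodes $Y'_c,Z'_c,X_c$ together hold more than $0.9M$ of its packets, which gives (P2). Property (P3) was shown above. Property (P4) holds because at most three flows use any node. The window of $W$ slots changes ages by $O(\epsilon)$ and backlogs by $O(\epsilon M)$, which is within all these margins. This gives item 2. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:empty}}

Fix $t_0$ as in the proof of Theorem~\ref{thm:main}, with $\eta=\frac12$. Modify the initial state by placing the packets of $c$ that belong in $A_c$ or $B_c$ in the store that feeds $Y'_c$. Suppose that the outgoing link of this store fails until age $37.5$ of the initial round, and then succeeds until the store is empty. This prescribes finitely many outcomes, independent of $\mathcal E$. The packets then enter $Y'_c$ during the ages $[37,39]$, as the timetable requires. The lower bounds (P1) and (P2) did not use guests at $X$ nodes. So both lemmas still apply, and with positive probability no packet is delivered from the modified state.

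It remains to reach this state from the empty one and hold it for $W$ slots. Every finite prescription of arrivals and of outcomes on lossy links has positive probability. Unless stated otherwise, we prescribe that there are no arrivals and that all lossy links fail. We carry out the first two steps below for one flow $c=(j,x,z)$ at a time, starting and ending with all ring nodes empty.

\subsubsection{Filling the stores}
Each store of $c$ has a path to the destination that avoids $A_c$ and $B_c$. To find it, follow the ring to $Z_c$. This node is $Z'_{c'}$ for $c'=(j+32,xg_Z^{-1},z-1)$, so continue through $X_{c'},Y_{c'},Z_{c'}$. After $5q$ such steps we reach the flow $c^*=(j,x,z-5q)\ne c$, and we finish through $F_{c^*}$, $A_{c^*}$ and line~1. The $X$ nodes visited before $F_{c^*}$ have $\Gamma$-coordinates in $x\langle g_Z\rangle$. This coset contains neither $xg_A$ nor $xg_B$, because $g_A$ and $g_B$ do not commute with $g_Z$. By (A2), the stores therefore have bounded measure while each holds at most $b_0$ packets, whatever the backlogs at $A_c$ and $B_c$.

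Let $I_c$ pass a new packet to $J_c$ in every slot. The backlogs of $J_c$, $A_c$ and $B_c$ then never decrease, and their sum tends to infinity. If the backlog of $J_c$ stayed bounded, so would its measure. By (A1) and (A3), $A_c$ and $B_c$ would then receive only finitely many packets, which is impossible. So the measure of $J_c$ tends to infinity.

If one of $A_c,B_c$ had bounded backlog, it would have bounded measure, through its own lines. Eventually $J_c$ would pass a packet in every slot to a node of bounded measure, which contradicts (A1). Hence all three measures tend to infinity.

From some time on, every store is therefore a forwarder at $J_c$ and ranks ahead of $A_c$ and $B_c$. While still feeding $J_c$, let one link into a store succeed at a time, until each store holds the number of packets required for its ring node and for the modified state. Then stop the arrivals and empty $I_c$.

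\subsubsection{Removing the surplus}
We deliver the packets left in $J_c$, $A_c$ and $B_c$ one at a time, waiting $W+1$ slots after each move. With at most one packet on the lines, every line node has measure at most $K/p+2\Lambda_0<\ell-1$ by (A2). Every node of a descending path, other than the destination, contributes at least $1$ to the measure. So by Claim~\ref{cl:detour}, the only forwarder at a line node is its successor on the line.

When the lines are empty, (\ref{eq:dorcd}) thus gives their first nodes measure exactly $K/p$. A descending path from $A_c$ or $B_c$ either visits one of these nodes or is a detour, so both have measure above $K/p$. Hence the head packet of $A_c$ or $B_c$ can be moved onto a line and delivered.

When $A_c$, $B_c$ and the lines have been empty for $W+1$ slots, $A_c$ and $B_c$ have measure at most $(K+1)/p$. The descending path from a store visits one of them or contains a detour, so the stores have larger measure than the better of the two. Thus $J_c$ passes on a packet if it has one. After finitely many steps, only the stores are occupied.

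\subsubsection{Loading the rings}
When all flows have been treated, let the outgoing links of the stores succeed as often as the modified state requires, with owners before guests. Then wait $W+1$ slots, and call the next slot $t_0$.

Only finitely many packets have been delivered so far, and with positive probability none is delivered afterwards. On that event $Q_{tot}(t)/t\to\sum_c\lambda_c$, and Fatou's lemma gives the last assertion. \hfill$\square$

\end{document}
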